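# Learning Mixtures of Three or More Epidemics on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $K$ sets of transmission probabilities from unlabeled epidemic cascades, when the components share a connected undirected graph and are separated on every edge. Necessary and sufficient conditions were known for two equally likely components. We treat every $K$. The number of identifiable components is within a constant factor of $1+\sum_v\max(\deg v-2,0)$, and a tree identifies $K$ components exactly when it has at least $2K-1$ leaves. The sample complexity depends on the length $L$ of the longest path whose interior vertices have degree two. For fixed $K$ and separation, and a graph on $N$ vertices with enough branching, our algorithm reaches accuracy $\epsilon$ from $e^{O(L)}N\log N/\epsilon^2$ cascades. For $K\ge3$, an exponential dependence on $L$ is necessary on every graph. Thus polynomial learning of three or more components is possible precisely when $L=O(\log N)$.

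## 1 Introduction

The chance that something spreads along an edge of a network depends on what is spreading. Two people may pass on each other's posts about sport and ignore each other's posts about politics (Barbieri et al., 2012). Records of who infected whom often lack the topic or strain responsible, so they come from a mixture of epidemics. We want to recover the transmission probabilities of each component without any labels.

Three lines of work bear on this problem. The first learns a single weighted graph from cascades (Netrapalli and Sanghavi, 2012; Abrahao et al., 2013; Daneshmand et al., 2014). These methods do not separate the components of a mixture.

The second concerns mixtures of product distributions. A mixture of $K$ such distributions is determined by $2K-1$ separated binary coordinates (Tahmasebi et al., 2018), extending the binomial case of Teicher (1963). Gordon et al. (2021, 2024) give algorithms. This covers the edges at a vertex of degree at least $2K-1$, because the source of a cascade tries all its edges. In a sparse graph, however, the outcome on one edge decides whether other edges are tried at all.

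The third, and closest, is the work of Hoffmann, Basu, Goel and Caramanis (2020), who introduced the problem. They show that two edge-separated graphs with equal priors can be recovered exactly when their union is connected and has at least three edges. For fixed separation and minimum weight, they need $\tilde O(N/\epsilon^2)$ cascades. They also handle unknown priors when some vertex has degree at least three. Their method solves moment equations on stars and short paths in closed form, and is specific to two components. This leaves the following question.

*On which graphs can a mixture of $K\ge3$ epidemics be recovered, and how many cascades does recovery take?*

### 1.1 Summary of Contributions

We answer this question for components that share a graph. Write $\beta(G)=\sum_v\max(\deg v-2,0)$, and let $L$ be the length of the longest path whose interior vertices have degree two.

**Theorem (Informal).** *A connected graph identifies all edge-separated mixtures of $K$ components if $\beta(G)\ge60K$, and fails to if $\beta(G)\le K/3-1$. For fixed $K\ge3$ and a fixed small separation, a family of growing graphs can be learned from polynomially many cascades if and only if $L=O(\log N)$. In that case it can also be learned in polynomial time.*

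Our results also show the following.

- For trees, the threshold is exactly $2K-1$ leaves.
- The two-component characterization does not extend by asking for more edges. Three equally likely components can be unidentifiable on arbitrarily long paths.
- For fixed $K$ and separation, $O(N\log N/\epsilon^2)$ cascades suffice on every large connected graph with bounded $L$. No vertex needs a large degree, and the priors may be unknown.
- On subdivided bipartite cubic graphs and for $K\ge26$, the sample bound is optimal in $N$ and $\epsilon$, including the factor $\log N$. Its exponent $\Theta(KL)$ is optimal up to constants.

## 2 Background and Problem Setup

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ vertices, and let $K\ge2$. A *$K$-mixture* consists of positive priors $w_1,\dots,w_K$ summing to one and a probability $p_k(e)$ for each label $k$ and unordered vertex pair $e$.

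We use the observation model of Hoffmann et al. (2020). A *cascade* draws a hidden label $k\sim w$ and an independent uniform source, which is infected at time $0$. A vertex $x$ infected at time $t$ makes one attempt on each vertex $y$ that is not infected by time $t$. Attempts succeed independently with probability $p_k(xy)$, and a success infects $y$ at time $t+1$. We observe the source and all successful attempts with their times. The data are $n$ independent cascades, and $G$, $w$ and $p$ are unknown.

**Assumption 1 (Common Graph).** For every $k$, we have $0<p_k(e)<1$ on $E$ and $p_k(e)=0$ elsewhere.

**Assumption 2 (Edge Separation).** For every $e\in E$, the numbers $p_1(e),\dots,p_K(e)$ are distinct.

We call $G$ *$K$-identifiable* if every mixture satisfying both assumptions is determined by its cascade law, up to relabeling, among all $K$-mixtures on $V$.

For finite samples we quantify the assumptions. A mixture satisfying them is *$\gamma$-regular* if, for all $e\in E$ and $k\ne l$,
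$$w_k\ge\gamma,\qquad \gamma\le p_k(e)\le1-\gamma,\qquad |p_k(e)-p_l(e)|\ge\gamma .$$
This forces $\gamma\le1/2$. The learner knows $K$ and $\gamma$.

For $W\subseteq V$, put $\beta(W)=\sum_{x\in W}\max(\deg x-2,0)$, with degrees taken in $G$. Thus $\beta(G)=\beta(V)$. A *branch vertex* has degree at least three. A path is *bare* if all its interior vertices have degree two, and $L\ge1$ is the largest number of edges in a bare path.

**Remark 1. Why a common graph?** Hoffmann et al. allow different edge sets and impose conditions on their union. For $K\ge3$, even a complete union is insufficient. Let components 1 and 2 have equal priors and use only two vertex-disjoint edges $e,f$, while component 3 uses all of $G$. Exchanging $p_1(f)$ and $p_2(f)$ preserves the cascade law, as in their example of a disconnected union.

## 3 Algorithm

### 3.1 Setup and Notation

Each edge is attempted at most once, so we may draw all outcomes in advance (Kempe et al., 2003). Given $k$, declare each edge *open* independently with probability $p_k(e)$, and *closed* otherwise. The infection time $h(x)\in\{0,1,\dots,\infty\}$ is the distance from the source in the open subgraph. An edge $xy$ is attempted exactly when $h(x)\ne h(y)$, and the cascade then reveals its state.

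A *probe* $(s,A,C,R)$ consists of a vertex $s$ and disjoint edge sets $A,C,R$ with the following property. Whenever the source is $s$, all of $A$ is open and all of $C$ is closed, every edge of $A\cup C\cup R$ is attempted. The edges of $R$ are *free*, and $|A|+|C|$ is the *cost*.

For $J\subseteq R$, let $m_J$ be the probability that $A\cup J$ is open and $C$ is closed. Then
$$m_J=\sum_{k=1}^K\alpha_k\prod_{e\in J}p_k(e),\qquad \alpha_k=w_k\prod_{e\in A}p_k(e)\prod_{e\in C}(1-p_k(e)).\tag{1}$$
With source $s$, this event is observable: it says that the edges of $A\cup J$ were attempted and succeeded, and those of $C$ were attempted and failed. Let $\hat m_J$ be its frequency among cascades with source $s$.

### 3.2 Overview

The algorithm (1) recovers $G$ and builds inexpensive probes around each vertex, (2) uses a spectral step to pair the $K$ probabilities on one edge with those on another, and (3) propagates labels through these pairings and estimates the priors.

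### 3.3 Choosing Probes

A *hub* at a vertex $v$ consists of:

- a probe $\mathcal P_v$ with at least $2K$ free edges;
- for each edge $e$ at $v$, a probe $\mathcal P_{v,e}$ whose free set contains $e$ and at least $2K-1$ other edges that are free in $\mathcal P_v$.

Its cost is the largest cost of these probes. Appendix A builds a hub by running breadth-first search from $v$ until it has encountered enough branching.

### 3.4 Subspace Estimation and Pairing

Within a probe, disjoint groups of free edges are independent given the label. Their cross-moment matrix therefore has rank $K$, and its top singular vectors estimate the span of the components. Kausik et al. (2022) use such a two-view subspace estimate for Markov chains. The subsequent diagonalization is classical (Chang, 1996; Mossel and Roch, 2005), and Gordon et al. (2024) analyze it for separated product distributions.

**Algorithm 1: Pairing**

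*Input:* a probe with at least $2K$ free edges, and two distinct free edges $e,e'$.

1. Choose disjoint sets $I,I'$ of $K-1$ free edges each, avoiding $e,e'$.
2. With rows indexed by $J\subseteq I$ and columns by $J'\subseteq I'$, form $\hat M=(\hat m_{J\cup J'})$ and $\hat M_f=(\hat m_{J\cup J'\cup\{f\}})$ for $f=e,e'$.
3. Let $V_1,V_2$ contain the top $K$ left and right singular vectors of $\hat M$.
4. For $t\in\{0,\gamma/2\}$, let $\lambda_1(t)\le\dots\le\lambda_K(t)$ be the real parts of the eigenvalues of
$$\big(V_1^\top(\hat M_e+t\hat M_{e'})V_2\big)\big(V_1^\top\hat MV_2\big)^{-1}.$$
5. Return the $K$ pairs $\big(\lambda_i(0),\ \tfrac2\gamma(\lambda_i(\gamma/2)-\lambda_i(0))\big)$, clipped to $[0,1]^2$.

### 3.5 Labeling and Model Estimation

The priors follow from the edge probabilities. Fix a probe, a label $k$, and a set $I=\{f_l:l\ne k\}$ of $K-1$ free edges. Then
$$w_k=\frac{\sum_{J\subseteq I}m_J\prod_{l:f_l\notin J}(-p_l(f_l))}{\prod_{l\ne k}(p_k(f_l)-p_l(f_l))\prod_{e\in A}p_k(e)\prod_{e\in C}(1-p_k(e))}.\tag{2}$$
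Indeed, by (1) the numerator is $\sum_j\alpha_j\prod_{l\ne k}(p_j(f_l)-p_l(f_l))$, and only the term $j=k$ is nonzero.

**Algorithm 2: Mixture Recovery**

1. Let $E$ be the set of pairs that transmitted in some cascade.
2. Build a hub at each vertex $v$, and choose a free edge $r_v$ of $\mathcal P_v$.
3. For each $v$ and each edge $e$ at $v$, choose $f\notin\{e,r_v\}$ that is free in both $\mathcal P_v$ and $\mathcal P_{v,e}$. Run Algorithm 1 on $(\mathcal P_v,r_v,f)$ and on $(\mathcal P_{v,e},f,e)$.
4. Each call gives a bijection between the ranks of the $K$ estimates on its two edges. Label the ranks on one edge arbitrarily and propagate the labels through these bijections. Let $\hat p_k(e)$ be any estimate on $e$ with label $k$.
5. Compute $\hat w_k$ by substituting estimates into (2), using the probe and set $I$ of any one call.

**Remark 2. Why do errors not accumulate?** Only permutations are propagated, and separation makes them exact. Each numerical estimate $\hat p_k(e)$ comes from a single probe.

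## 4 Analysis

Set
$$b=\begin{cases}12K&\text{if }G\text{ is bipartite},\\ 60K\log_2(64K)&\text{otherwise.}\end{cases}$$

**Theorem 1 (End-to-End Guarantee).** *There is an absolute constant $C_0$ such that the following holds. Suppose that $\beta(G)\ge b$, the mixture is $\gamma$-regular, $\epsilon,\delta\in(0,1)$, and*
$$n\ge\gamma^{-C_0bL}\,\frac{N\log(N/\delta)}{\epsilon^2}.$$
*With probability at least $1-\delta$, Algorithm 2 estimates every $w_k$ and $p_k(e)$ within $\epsilon$, up to one permutation of the labels. It runs in time $2^{O(K)}\operatorname{poly}(N,n)$.*

Appendix C derives this from Theorems 2 and 3 below.

### 4.1 Techniques and Proofs

The main obstacle to the positive results is that an edge is hidden when its endpoints are infected simultaneously. A graph can have a great deal of branching, nearly all of it hidden when the epidemic moves along shortest paths. We condition on selected failures that delay one endpoint of many such edges. To learn an edge that a probe needs to be open, we move the source across that edge.

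The negative results start from the fact that cascades reveal only moments of connected edge sets. Give each edge a sign $\sigma(e)$ and take $p_k(e)$ proportional to $z_k^{\sigma(e)}$. A connected set then reveals one moment of the numbers $z_k$, whose order is the sum of its signs. Alternating the signs along bare paths keeps this order small unless the set contains many branch vertices.

### 4.2 Probes and Pairing

**Theorem 2 (Probe Guarantee).** *If $\beta(G)\ge b$, every vertex has a hub of cost at most $8bL$. The hubs can be computed deterministically in time $2^{O(K)}\operatorname{poly}(N)$.*

**Theorem 3 (Pairing Guarantee).** *Consider a $\gamma$-regular mixture and a probe with at least $2K$ free edges and $\min_k\alpha_k\ge\alpha$. Let $0<\xi\le\gamma/4$. If all moments used by Algorithm 1 have error at most $\xi\alpha^3\gamma^{40K}$, it returns the pairs $(p_k(e),p_k(e'))$, in some order, with error at most $\xi$ in each coordinate.*

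### 4.3 Identifiability

**Theorem 4 (Identifiability Threshold).** *Let $K\ge2$.*

*(a) If $\beta(G)\ge60K$, then $G$ is $K$-identifiable.*

*(b) If $K\ge3\beta(G)+3$, then $G$ is not $K$-identifiable.*

*(c) A tree is $K$-identifiable if and only if it has at least $2K-1$ leaves.*

*In the negative cases, both indistinguishable mixtures satisfy Assumptions 1 and 2.*

Subdividing edges changes none of these conditions. It does change the number of cascades required, as we show next.

### 4.4 Lower Bounds

Let $n^*(G,K,\gamma,\epsilon)$ be the least number of cascades from which some estimator recovers all $p_k(e)$ within $\epsilon$, up to relabeling, with probability at least $2/3$ for every $\gamma$-regular mixture on $G$.

**Theorem 5 (Sample Complexity Lower Bounds).** *There is an absolute constant $c_0>0$ such that the following holds for $\gamma\le(300K)^{-2}$ and $\epsilon\le\gamma/6$.*

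*(a) If $K\ge3$, every connected graph with $L\ge2$ has*
$$n^*\ge c_0\,\gamma^{3-L/4}/\epsilon^2.$$

*(b) If $K\ge26$ and $G$ is obtained from a connected cubic graph by replacing every edge with a path of $L$ edges, then*
$$n^*\ge c_0\,\gamma^{3-KL/72}\,N\log N/\epsilon^2.$$

*Both bounds hold even if $G$ is known and the priors are known to be uniform.*

**Corollary 1.** *Fix $K\ge3$, $\gamma\le(300K)^{-2}$ and $\epsilon\le\gamma/6$. Along a sequence of connected graphs with $N\to\infty$, the quantity $n^*$ is eventually bounded by a polynomial in $N$ if and only if $L=O(\log N)$. In that case Algorithm 2 learns in polynomial time.*

*Proof.* Necessity follows from Theorem 5(a). Lemma 1 in Appendix A gives $N\le7(\beta(G)+1)L$. Hence $L=O(\log N)$ implies $\beta(G)\to\infty$, and Theorem 1 applies for all large $N$. ∎

## 5 Discussion

Branching determines how many components a graph can identify, and long bare paths make identification expensive. The second effect is absent for two equally likely components and appears as soon as there are three.

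### 5.1 Future Work

**Sharper thresholds.** Outside trees, Theorem 4 leaves a constant-factor gap. For non-bipartite graphs, Theorem 1 also loses a factor $\log K$ in its branching requirement and its exponent. We do not know whether the loss in the exponent is necessary.

**Different edge sets and directed edges.** Our results cover neither. Remark 1 shows that a characterization for different edge sets must use more than their union.

**Weaker separation.** It would be useful to require each pair of components to differ on only some edges. The positions of those edges would then enter the characterization.

## Appendix A. Proof of Theorem 2

Fix $v$, and let $d(x)$ be the distance from $v$ in $G$. An edge is *level* if its endpoints have equal $d$. Otherwise it is *forward*, and we orient it from its tail to its head in the direction of increasing $d$. A *forward tree* is a rooted tree of forward edges, all pointing away from the root. It may be a single vertex. We write $V(A)$ for the vertices of a tree or edge set $A$.

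### A.1 Proof of the theorem

We use two lemmas, proved in the next subsections.

**Lemma 1.** *Every connected vertex set $W$ satisfies $|W|\le7(\beta(W)+1)L$.*

**Lemma 2.** *Let $A$ be a forward tree rooted at $v$.*

*(i) If at least $4K$ forward edges outside $A$ have their tails in $V(A)$, there is a hub at $v$ of cost at most $|A|$.*

*(ii) Suppose that $A$ lies in the ball $B=\{x:d(x)\le\rho\}$ and at least $6K$ level edges have exactly one endpoint in $V(A)$. Then there is a hub at $v$ whose cost is at most the number of forward edges inside $B$.*

Let $W$ be a nonempty prefix of a breadth-first ordering from $v$, and let $T$ be the breadth-first tree on $W$. Define:

- $\ell$, the number of childless vertices of $T$;
- $a$, the number of forward edges outside $T$ with tail in $W$;
- $g$, the number of level edges with an endpoint in $W$.

A forward edge with head in $W$ has its tail in $W$. Thus exactly $|W|-1+a+g$ edges touch $W$. At most $\ell+1$ vertices of $W$ have degree one, so
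$$\beta(W)\le\sum_{x\in W}(\deg x-2)+\ell+1\le2a+2g+\ell.$$
If $a\ge4K$, Lemma 2(i) applies to $T$. If $\ell\ge4K$, it applies to $T$ with its childless vertices removed. Therefore either there is a hub of cost less than $|W|$, or
$$a<4K,\qquad \ell<4K,\qquad g>\beta(W)/2-6K.\tag{3}$$

Now take the shortest prefix with $\beta(W)\ge b$. Applying Lemma 1 to the preceding prefix gives $|W|-1\le7(b+1)L$. Since $b\ge12K$,
$$|W|-1+4K\le8bL.$$
It remains to treat case (3). A bipartite graph has no level edges, so this case cannot occur there. Otherwise, put $\nu=\lceil\log_2(8K)\rceil+1\le\log_2K+5$. The choice of $b$ gives $g\ge30K\nu$.

Let $\rho$ be the largest value of $d$ on $W$, and extend $T$ to a breadth-first tree $T^+$ on the ball $B$ of radius $\rho$. Every forward edge inside $B$ has its tail in $W$. Hence there are at most $|W|-1+a\le8bL$ such edges, and $T^+$ has at most $\ell+a<8K$ childless vertices.

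Choose $i$ uniformly from $\{1,\dots,\nu\}$, and mark each childless vertex of $T^+$ independently with probability $2^{-i}$. Let $A$ consist of $v$ and the tree paths from $v$ to the marked vertices.

Consider one of the $g$ level edges $xy$. Both endpoints lie in $B$. Their subtrees are disjoint, so given $i$ the events $x\in V(A)$ and $y\in V(A)$ are independent. Let $n_x\in[1,8K)$ count the childless vertices in the subtree of $x$. For $i=\lceil\log_2n_x\rceil+1$ we have $1/4<n_x2^{-i}\le1/2$, and therefore
$$1/5\le1-e^{-1/4}\le\Pr(x\in V(A)\mid i)\le1/2.$$
So exactly one of $x,y$ lies in $V(A)$ with probability at least $1/(5\nu)$.

Some marking therefore gives at least $g/(5\nu)\ge6K$ such edges, and Lemma 2(ii) applies. We can find it by trying all of the at most $2^{8K}$ markings. ∎

### A.2 Proof of Lemma 1

Delete the branch vertices from $G[W]$. Each remaining component is spanned by a bare path, so it has at most $L+1\le2L$ vertices. This proves the claim if $W$ has no branch vertex.

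Otherwise each component is adjacent to a branch vertex of $W$. There are at most $\beta(W)$ branch vertices, and their degrees sum to at most $3\beta(W)$. Hence $|W|\le\beta(W)+6\beta(W)L$. ∎

### A.3 Proof of Lemma 2

For any source $s$ we have $h(x)\ge d(x)-d(s)$. Call $x$ *punctual* if equality holds. Equivalently, an open directed path of forward edges leads from $s$ to $x$. The following edges are always attempted:

- every edge at the source;
- every forward edge with a punctual tail;
- every level edge with exactly one punctual endpoint.

**Part (i).** Let $R$ be the forward edges in the statement. If $A$ is open and the source is $v$, all of $V(A)$ is punctual. So $\mathcal P_v=(v,A,\varnothing,R)$ is a probe.

Let $e=vv'$. If $e\notin A$, take $\mathcal P_{v,e}=(v,A,\varnothing,R\cup\{e\})$. If $e\in A$, deleting it leaves two forward trees, rooted at $v$ and $v'$. One of them contains the tails of at least $2K$ edges of $R$. Use that tree as the open set and its root as the source. Those $2K$ edges and $e$ are free.

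**Part (ii).** For a forward tree $A'$ in $B$, let $C(A')$ be the set of forward edges inside $B$ that have their tails in $V(A')$ and are not in $A'$. Suppose that the source is the root of $A'$, that $A'$ is open and that $C(A')$ is closed. Then the punctual vertices of $B$ are exactly $V(A')$. We obtain a probe in which all level edges with exactly one endpoint in $V(A')$ are free. Let $\mathcal P_v$ be this probe for $A'=A$, with free set $R$.

Fix $e=vv'$, and let $A_v$ be the component of $v$ after deleting $e$ from $A$, if it is present. The only forward edge into $v'$ is $e$, so $v'\notin V(A_v)$. Let $Z$ be the set of vertices of $B$ reachable from $v'$ by directed forward paths avoiding $V(A_v)$. Let $A_Z$ be a forward tree rooted at $v'$ that spans $Z$.

Write each edge of $R$ as $xy$, with $x\in V(A)$ and $y\notin V(A)$. There are three types.

1. *$x\notin V(A_v)$.* Then $e\in A$, and $x$ lies in the subtree $A_{v'}$ below $e$. These edges are free with source $v'$, open set $A_{v'}$ and closed set $C(A_{v'})$.
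2. *$x\in V(A_v)$ and $y\in Z$.* These edges are free with source $v'$, open set $A_Z$ and closed set $C(A_Z)$.
3. *$x\in V(A_v)$ and $y\notin Z$.* Use source $v$, open set $A_v$ and closed set $C(A_v)\setminus\{e\}$. An open directed forward path in $B$ can leave $V(A_v)$ only through $e$. Thus every punctual vertex of $B$ lies in $V(A_v)\cup Z$, and these edges are free.

One type contains at least $2K$ edges. In each of the three probes, $e$ is at the source and is in neither the open nor the closed set, so we may add it to the free set. All open and closed sets consist of forward edges inside $B$, which bounds the cost. ∎

## Appendix B. Proof of Theorem 3

For a set $I$ of $K-1$ edges, let $U_I$ be the $2^{K-1}\times K$ matrix with entries $\prod_{f\in J}p_k(f)$, for $J\subseteq I$. Given $k$, index $I$ as $\{f_l:l\ne k\}$. The multilinear polynomial
$$\prod_{l\ne k}\frac{x_{f_l}-p_l(f_l)}{p_k(f_l)-p_l(f_l)}$$
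equals one at $p_k$ and zero at every other $p_l$. The coefficient vectors of these polynomials form a left inverse of $U_I$. So Assumption 2 implies that $U_I$ has full column rank.

Under $\gamma$-regularity, each coefficient vector has $\ell_1$ norm at most $(2/\gamma)^{K-1}$. With $\kappa=\gamma^{-3K}$, the operator norms of $U_I$ and its pseudoinverse $U_I^+$ are therefore at most $\kappa$.

Put $\Lambda=\operatorname{diag}(\alpha_k)$ and $D_f=\operatorname{diag}(p_k(f))$. By (1), the population matrices are
$$M=U_I\Lambda U_{I'}^\top,\qquad M_f=U_ID_f\Lambda U_{I'}^\top.\tag{4}$$
Thus the $K$th singular value of $M$ is at least $\tau=\alpha/\kappa^2$. Let $\eta=\xi\alpha^3\gamma^{40K}$. Each empirical matrix has operator-norm error at most $\zeta=\kappa\eta\le\tau/4$.

Define $S=V_1^\top MV_2$ and $S_t=V_1^\top(M_e+tM_{e'})V_2$, and define $\hat S,\hat S_t$ from the empirical matrices. The least singular value of $\hat S$ is at least $\tau-\zeta$, and that of $S$ is at least $\tau-2\zeta$. Both inverses therefore have norm at most $2/\tau$.

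Let $Y=V_1^\top U_I$. Then $Y^{-1}=\Lambda U_{I'}^\top V_2S^{-1}$, so the condition number of $Y$ is at most $\chi=2\kappa^2/\tau$. Moreover,
$$S_tS^{-1}=Y(D_e+tD_{e'})Y^{-1},$$
which has norm at most $2\chi$. It follows that
$$\|\hat S_t\hat S^{-1}-S_tS^{-1}\|=\big\|\big[(\hat S_t-S_t)-S_tS^{-1}(\hat S-S)\big]\hat S^{-1}\big\|\le8\chi\zeta/\tau.$$

The Bauer–Fike theorem states that, for diagonal $D$, every eigenvalue of $YDY^{-1}+\Delta$ is within $\|Y\|\|Y^{-1}\|\|\Delta\|$ of a diagonal entry of $D$. Here that radius is at most
$$8\chi^2\zeta/\tau=32\kappa^{11}\eta/\alpha^3=32\xi\gamma^{7K}\le\xi\gamma/4.$$
For both values of $t$, the numbers $p_k(e)+tp_k(e')$ have the same order and are at least $\gamma/2$ apart. The discs around them are thus disjoint. Scaling the perturbation continuously from zero shows that each disc contains exactly one eigenvalue.

The first returned coordinate has error at most $\xi\gamma/4$. The second has error at most $(2/\gamma)\cdot2\cdot\xi\gamma/4=\xi$. ∎

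## Appendix C. Proof of Theorem 1

Put $c=8bL\ge96K$, $\xi=\epsilon\gamma^{5c}$ and $\eta=\epsilon\gamma^{9c}$. Fix the probes and calls that the algorithm would choose for the true graph, breaking all ties deterministically. There are at most $4|E|$ calls, each using at most $4^K$ moments.

By a Chernoff bound, every vertex is the source of at least $n/(2N)$ cascades, except with probability $Ne^{-n/(8N)}$. Condition on sources with this property. Some edge never transmits with probability at most $N^2e^{-\gamma n/(2N)}$. By Hoeffding's inequality, some required moment has error above $\eta$ with probability at most $8|E|4^Ke^{-\eta^2n/N}$. For large enough $C_0$, these three bounds sum to at most $\delta$. Assume that none of these events occurs.

By Theorem 2, every probe has $\alpha_k\ge\gamma^{c+1}$. Since $\eta\le\xi\gamma^{3c+3+40K}$, Theorem 3 shows that each call has error at most $\xi\le\gamma/4$. All ranks, and hence all bijections, are correct. Every edge at $v$ is linked to $r_v$ by two calls. Since $G$ is connected, the labels reach every edge consistently.

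Finally, all factors in (2) and their estimates have absolute value at most one. The numerator has error at most $2^KK\xi$, and the denominator has error at most $(2K+c)\xi$. These errors sum to at most $4^c\xi\le\epsilon\gamma^{2c}/2$. The true denominator has absolute value at least $\gamma^{2c}$, and $w_k\le1$. Hence $|\hat w_k-w_k|\le\epsilon$.

The running time follows from Theorem 2 and the matrix dimension $2^{K-1}$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Matching labels within a probe

Let $(w,p)$ satisfy both assumptions, and let $(\tilde w,\tilde p)$ be any $K$-mixture with the same cascade law. Then $\tilde p_k$ vanishes outside $E$, since otherwise a non-edge would sometimes transmit. The two mixtures have the same moments for every probe.

Say that a permutation $\pi$ *matches* $e$ if $\tilde p_{\pi(k)}(e)=p_k(e)$ for all $k$. By separation, at most one permutation matches a given edge.

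**Lemma 3.** *(i) If $\pi$ matches $K-1$ free edges of a probe, it matches all its free edges, and $\tilde\alpha_{\pi(k)}=\alpha_k$.*

*(ii) If a probe has at least $2K-1$ free edges, some permutation matches all of them.*

*Proof.* For (i), let $I$ be the matched edges and relabel so that $\pi$ is the identity. Both mixtures have the same matrix $U_I$ from Appendix B. Its left inverse recovers $(\alpha_k)_k$ from $(m_J)_{J\subseteq I}$. For any other free edge $e$, it recovers $(\alpha_kp_k(e))_k$ from $(m_{J\cup\{e\}})_{J\subseteq I}$. Since $\alpha_k>0$, the claim follows.

For (ii), choose disjoint $I,I',\{e\}$ as in (4). The matrix $M$ has rank $K$, so its factors have rank $K$ for both mixtures. Hence
$$M_eM^+=U_ID_eU_I^+=\tilde U_I\tilde D_e\tilde U_I^+.$$
On the column space of $M$, this operator has $K$ distinct eigenvalues. The columns of $U_I$ and those of $\tilde U_I$ are both eigenbases, normalized to have entry one in row $\varnothing$. They therefore agree up to a permutation, which matches $I$. Now apply (i). ∎

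It suffices to find one permutation that matches every edge. Part (i) and (1) then match the priors.

### D.2 Proof of part (a)

Write $\operatorname{cyc}(H)$ for the cycle rank of a graph $H$: its number of edges, minus its number of vertices, plus its number of components.

Let $H$ be a connected bipartite subgraph of $G$. Choose $s\in V(H)$, let $d_s$ be the distance from $s$ in $H$, and let $A$ be a shortest-path tree of $H$ from $s$. Let $C$ contain all edges outside $H$ that touch $V(H)$, except those joining two vertices of $H$ with equal $d_s$.

Suppose that the source is $s$, $A$ is open and $C$ is closed. No open edge leaves $V(H)$, and each open edge inside it changes $d_s$ by at most one. Hence $h=d_s$ on $V(H)$ and $h=\infty$ elsewhere. Since $H$ is bipartite, all its edges are attempted, as are those of $C$. Therefore
$$(s,A,C,E(H)\setminus A)\tag{5}$$
is a probe with $\operatorname{cyc}(H)$ free edges. In Section D.3 we deduce the following.

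**Lemma 4.** *If $H$ is a connected bipartite subgraph with $\operatorname{cyc}(H)\ge2K$, one permutation $\pi_H$ matches every edge that lies on a cycle of $H$.*

Since $G$ is connected, it is enough to show, for each $v$, that one permutation matches all edges at $v$. Apply the argument leading to (3) with $W=V$. If it gives a hub, Lemma 3 proves the claim. Otherwise the breadth-first tree has $\ell<4K$ childless vertices, and there are $g>24K$ level edges. Also $\deg v\le\ell<4K$.

**Finding a bipartite subgraph.** Partition the vertices of the tree into $\ell$ directed paths. Color each path alternately with two colors, choosing its first color by an independent fair coin. A level edge joins different paths, so its endpoints get different colors with probability $1/2$. Some coloring therefore gives a spanning bipartite subgraph with at least $N-\ell+g/2$ edges. Connect its components by adding edges that create no cycles. The resulting connected bipartite graph $H$ has
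$$\operatorname{cyc}(H)\ge g/2-\ell\ge8K.$$

**Choosing a side of the edge.** Fix an edge $vv'$. Let $D_1$ be the component of $G-v$ containing $v'$, and let $D_2$ be the component of $G-v'$ containing $v$. Every component of $G-v$ other than $D_1$ lies in $D_2$. Hence
$$\operatorname{cyc}(H[D_1])+\operatorname{cyc}(H[D_2])\ge\operatorname{cyc}(H-v)\ge\operatorname{cyc}(H)-\deg v\ge4K.$$
We can thus name the endpoints $x,y$ so that the component $D$ of $G-x$ containing $y$ has $\operatorname{cyc}(H[D])\ge2K$. Extend $H[D]$ to a connected spanning subgraph $H'$ of $G[D]$ without creating cycles.

**Moving the source.** Take the probe $(y,A,C,R)$ given by (5) for $H'$. Its closed set contains all edges from $x$ to $D$. The tuple
$$(x,\ A\cup\{xy\},\ C\setminus\{xy\},\ R)$$
is also a probe. Indeed, all edges at $x$ are attempted, and the cascade can enter $D$ only through $xy$. Every infection time in $D$ therefore increases by exactly one.

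The edges of $R$ lie on cycles of $H$, so $\pi_H$ matches them. By Lemma 3(i), it also matches the coefficients $\alpha_k$ of both probes. These coefficients are $1-p_k(xy)$ and $p_k(xy)$ times a common positive factor, so they determine $p_k(xy)$. Thus $\pi_H$ matches $xy$. This holds for every edge at $v$. ∎

### D.3 Proof of Lemma 4

For a source $s\in V(H)$, orient $H$ by increasing $d_s$. Let $R(s)$ be the set of edges whose heads have in-degree at least two.

A shortest-path tree chooses one incoming edge at every vertex other than $s$. Thus $R(s)$ is the union of the free sets of the probes (5) with source $s$. Changing one choice exchanges only one free edge, so the two free sets overlap. By Lemma 3, one permutation $\pi_s$ matches all of $R(s)$.

Let $s,s'$ be adjacent in $H$. We claim that any edge $yz\ne ss'$ whose orientation differs for these sources belongs to $R(s)\cap R(s')$. Say $d_s(z)=d_s(y)+1$ and $d_{s'}(y)=d_{s'}(z)+1$. Since $|d_s-d_{s'}|\le1$, we must have $d_{s'}(y)=d_s(y)+1$. So some shortest path from $s'$ to $y$ begins with $s's$. Its last edge is either $s's$ or comes from a vertex at distance $d_s(y)-1$ from $s$. In both cases that edge differs from $zy$. Thus $y$ has two incoming edges for $s'$, and $yz\in R(s')$. The other inclusion is symmetric.

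If no such edge exists, then $R(s)\subseteq R(s')$, because $ss'\notin R(s)$. Either way the two sets intersect, so $\pi_s=\pi_{s'}$. By connectivity, $\pi_s$ does not depend on $s$.

Finally, let $xy$ lie on a cycle. Move the source from $x$ to $y$ along the rest of that cycle. The orientation of $xy$ changes at some step, so $xy$ belongs to some $R(s)$. ∎

### D.4 Proof of part (b)

For an edge set $F$, write $\mu(F)=\sum_kw_k\prod_{e\in F}p_k(e)$. We count the empty set as connected. A cascade with successful edges $S$ and failed edges $S'$ has probability
$$\frac1N\sum_kw_k\prod_{e\in S}p_k(e)\prod_{e\in S'}(1-p_k(e))=\frac1N\sum_{J\subseteq S'}(-1)^{|J|}\mu(S\cup J).\tag{6}$$
Every set $S\cup J$ here is connected. So the values of $\mu$ on connected sets determine the cascade law.

For signs $\sigma:E\to\{-1,1\}$, write $\sigma(F)=\sum_{e\in F}\sigma(e)$.

**Lemma 5.** *If the values $\sigma(F)$ on connected sets lie among $2K-1$ consecutive integers, two different mixtures satisfying both assumptions have the same cascade law.*

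*Proof.* Call these integers $j_0,\dots,j_0+2K-2$. They include zero. Choose $1\le z_1<\dots<z_{2K}\le2$ and put
$$c_i=\frac{z_i^{-j_0}}{\prod_{l\ne i}(z_i-z_l)},\qquad p_i(e)=\tfrac14z_i^{\sigma(e)}.$$
A divided difference on $2K$ points annihilates polynomials of degree at most $2K-2$. Hence $\sum_ic_iz_i^j=0$ for each of the listed integers $j$.

The $c_i$ alternate in sign and sum to zero. Form one mixture from the odd indices and another from the even indices, with priors proportional to $|c_i|$. The two normalizing constants are equal. Since $\prod_{e\in F}p_i(e)=4^{-|F|}z_i^{\sigma(F)}$, the mixtures have the same $\mu(F)$ for every connected $F$. They share no component. ∎

**Lemma 6.** *There are signs such that every connected $F$ satisfies $|\sigma(F)|\le3\beta(V(F))+2$.*

*Proof.* If $G$ is a cycle, list its edges in order and alternate their signs. A connected set consists of at most two intervals of this list, so $|\sigma(F)|\le2$.

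Otherwise, partition $E$ into maximal trails whose interior vertices have degree two, and alternate the signs along each trail. Split $F$ into maximal runs of consecutive edges within trails. Each run contributes at most one in absolute value. If there are several runs, connectivity forces each to meet another, and they can meet only at branch vertices. The number of runs is then at most the sum of the degrees of the branch vertices in $V(F)$, which is at most $3\beta(V(F))$. ∎

These signs give values among $6\beta(G)+5$ consecutive integers. This is at most $2K-1$ when $K\ge3\beta(G)+3$, so Lemma 5 proves (b). ∎

### D.5 Proof of part (c)

Let $G$ be a tree with $\ell$ leaves. Call an edge *pendant* if it touches a leaf, and *internal* otherwise.

Suppose that $\ell\ge2K-1$. In a tree, every edge touching an open subtree that contains the source is attempted. Take a non-leaf source and require all internal edges to be open. The pendant edges are free, so Lemma 3 gives a permutation $\pi$ that matches them.

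Now fix an internal edge $e$. One side of it has at least $K$ leaves. Use the endpoint on that side as the source and the internal edges on that side as the open set. The pendant edges on that side and $e$ are free. By Lemma 3(i), $\pi$ matches $e$. This proves identifiability.

For the converse we use a discrepancy bound. Krishna et al. (2023) showed that the discrepancy of subtrees is linear in the number of leaves. We prove the precise interval form that we need. A single edge is covered directly by Lemma 5, so assume that there are at least two edges.

Working outward from a root, choose signs so that every non-leaf vertex meets both signs. Let $E_0$ be the set of internal edges, and let $\ell_+,\ell_-$ count the positive and negative pendant edges.

Choose a connected $F$ that maximizes $\sigma(F)$ and, subject to that, has the most edges. It is nonempty and contains every positive edge that touches it. Suppose that an internal edge $xy\notin F$ has $x\in V(F)$. Then $xy$ is negative and $y\notin V(F)$. Adding $xy$ and a positive edge at $y$ preserves $\sigma(F)$, which contradicts the choice of $F$.

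Thus $E_0\subseteq F$, and the maximum is at most $\sigma(E_0)+\ell_+$. Symmetrically, the minimum is at least $\sigma(E_0)-\ell_-$. All values therefore lie among $\ell+1$ consecutive integers, and Lemma 5 applies when $\ell\le2K-2$. ∎

## Appendix E. Proof of Theorem 5

### E.1 A common construction

Take $w_k=1/K$, $z_k=1+(k-1)/K$ and $q=8K\gamma$. The hypothesis on $\gamma$ gives $36q\le\sqrt\gamma$. For any signs, the probabilities
$$p_k(e)=qz_k^{\sigma(e)}\tag{7}$$
lie in $[q/2,2q]$ and are separated by at least $2\gamma$ on every edge. Changing each by at most $3\epsilon\le\gamma/2$ therefore gives a $\gamma$-regular mixture. If two such mixtures differ by $3\epsilon$ in some entry, no estimate is within $\epsilon$ of both, even after relabeling.

Suppose that two such mixtures differ on at most two edges, by at most $3\epsilon$ in each entry. Let $P,P'$ be their cascade laws. Each summand on the left of (6) changes by a factor within $1\pm8\epsilon/\gamma$. If $P$ and $P'$ give the same probability to every cascade outside an event $\mathcal B$, their relative entropy satisfies
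$$D(P'\|P)\le\chi^2(P'\|P)\le64(\epsilon/\gamma)^2P(\mathcal B).\tag{8}$$

### E.2 Proof of part (a)

Let $e_1,\dots,e_L$ be a bare path, and put $j=\lfloor L/2\rfloor$. Moving outward from the pair $e_j,e_{j+1}$ in either direction, give the edges of the path the signs $+,-,+,-,\dots$. Give all other edges the sign $+$. Use (7) on every edge outside the pair.

Let $u=(-\tfrac12,1,-\tfrac12,0,\dots,0)\in\mathbb R^K$. Then
$$\sum_ku_k=\sum_ku_kz_k=0.\tag{9}$$
The first mixture has
$$\big(p_k(e_j),p_k(e_{j+1})\big)=(qz_k,\ qz_k+3\epsilon u_k).$$
The second exchanges these two probabilities.

The mixtures have the same $\mu(F)$ for every subpath $F$ of the bare path. This is immediate if $F$ contains both or neither of the pair. If it contains exactly one, its other edges extend outward in one direction, so their signs sum to $0$ or $1$. The difference between the moments is then a multiple of one of the sums in (9). In particular, if $G$ is itself a path, the two cascade laws are identical.

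In general, let $\mathcal B$ be the event that an edge of the pair is attempted and an endpoint of the bare path is infected. Outside $\mathcal B$, either neither edge of the pair is attempted, or all infected vertices are interior to the path. In both cases (6) gives equal probabilities.

On $\mathcal B$, either all of $e_1,\dots,e_{j-1}$ or all of $e_{j+2},\dots,e_L$ are open. Therefore
$$P(\mathcal B)\le2(2q)^{j-1}\le2\gamma^{(L-3)/4}.$$
By (8), $D(P'\|P)\le128\epsilon^2\gamma^{L/4-3}$. A successful estimator distinguishes the mixtures with probability at least $2/3$, so Pinsker's inequality requires $nD(P'\|P)\ge2/9$. ∎

### E.3 Proof of part (b)

Use (7) with the signs of Lemma 6, and call the resulting cascade law $P$. Put $r=\lfloor(K-2)/2\rfloor$. Since $2r+1<K$, there is a vector $u$ with $\max_k|u_k|=1$ and
$$\sum_ku_kz_k^j=0\qquad\text{for all integers }|j|\le r.$$
For each edge $e$, let $P_e$ be the law obtained by adding $3\epsilon u_k$ to $p_k(e)$.

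This changes $\mu(F)$ only if $e\in F$ and $|\sigma(F)-\sigma(e)|>r$, which implies $|\sigma(F)|\ge r$. If $F$ is connected, Lemma 6 shows that it has at least $(r-2)/3\ge(K-7)/6$ branch vertices. Connecting them takes at least
$$\Big(\frac{K-7}6-1\Big)L\ge\frac{KL}{12}$$
edges. Each infected vertex attempts at most three edges. By (6), $P_e$ and $P$ thus agree outside the event $\mathcal B_e$ that an endpoint of $e$ is infected and at least $i_0=\lceil KL/36\rceil$ vertices are infected.

A vertex belongs to at most $9^{i-1}$ subtrees with $i$ vertices, since each is traced by a walk of length $2(i-1)$ from that vertex. Under $P$, each such subtree is open with probability at most $(2q)^{i-1}$. An open component of size $i$ contains the source with probability $i/N$. Hence
$$P(\mathcal B_e)\le\frac2N\sum_{i\ge i_0}i(18q)^{i-1}\le\frac2N\sum_{i\ge i_0}(36q)^{i-1}\le\frac4N\gamma^{(i_0-1)/2}.$$
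By (8),
$$D(P_e\|P)\le256\,\epsilon^2\gamma^{KL/72-3}/N.$$

A successful estimator identifies $e$ with probability at least $2/3$. Fano's inequality then gives
$$n\max_eD(P_e\|P)\ge\tfrac23\log|E|-\log2.$$
Since $|E|\ge\max(N,6)$, the right side is at least $\tfrac14\log N$. This proves the bound. ∎
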